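# Almost Linear Fusion of Belief Functions on Large Frames, and Its Limits

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A belief function over $L$ joint outcomes is stored as a table of $2^L$ masses. When two such tables are combined at a node of a Markov tree and the result is marginalized, the usual methods either visit all pairs of entries or build a table over the whole node. This paper shows that neither is necessary when the frames are large. It gives three results. (1) For every $\varepsilon>0$, if each variable has sufficiently many outcomes, the step takes $O(2^{(1+\varepsilon)L})$ arithmetic operations, where $2^L$ is the length of the longest input or output table. (2) On such frames, a Markov tree whose nodes have at most three maximal separators can be processed in time almost linear in its longest table, per link. This covers pairwise models on every graph without a $K_4$ minor. (3) For schemes which combine tables two at a time by bilinear maps, almost linear cost is impossible for a certain node with four maximal separators, and for every graph with a $K_4$ minor. For these graphs it is impossible for all algorithms, under the 3-uniform hyperclique hypothesis. The frame size required in (1) comes from the triangle removal lemma and is enormous, so the results concern exponents rather than practical running times.

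Key Words: *Belief Function, Dempster's Rule, Junction Tree, Series-Parallel Graph, Triangle-Free Graph.*

## 1. Introduction and Background

Almond and Kong[1991] studied how to build a Markov tree on which fusion and propagation is cheap. They sought elimination orders with small cliques, and they inserted intersection nodes so that each clique has as few links as possible. Their work grew out of graphical belief models, where a large clique is especially expensive: a table has one entry for every *subset* of the outcomes.

We ask how far the cost of processing a clique can be lowered. The messages must be read and written, so the most one can hope for is a cost proportional to their length. For probabilities, two incoming messages on $\{x,y\}$ and $\{y,z\}$ produce an outgoing message on $\{x,z\}$ by matrix multiplication. Almost linear cost would mean that the exponent of matrix multiplication is 2.

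We prove the corresponding statement for belief functions on large frames. A node with three links costs hardly more than its messages, however many variables it holds. For methods which combine tables two at a time, this fails at four links. Thus the number of links, which Almond and Kong minimized, affects the exponent of the computation. The three-variable clique above will serve as a running example.

## 2. Background

### 2.1 Graphical Belief Models

Let $\mathcal V$ index variables with finite frames $\Omega_i$. For $I\subseteq\mathcal V$ put $\Omega_I=\prod_{i\in I}\Omega_i$, and call $|\Omega_I|$ the *size* of $I$. The frame $\Omega_\emptyset$ has one point. A *mass function* on $I$ assigns to the subsets of $\Omega_I$ nonnegative numbers summing to one. Sets of positive mass are *focal*. Unless stated otherwise, mass functions are stored as full tables.

A graphical belief model consists of *components* $m_I$, one for each $I$ in a family $\triangle$. Draw a set $R_I$ from each component independently. Call $x\in\Omega_{\mathcal V}$ *consistent* if $x_I\in R_I$ for all $I\in\triangle$. The unnormalized Dempster combination $\bigoplus m_I$ is the distribution of the set of consistent configurations. Its marginal on $K$, written $\downarrow K$, is the distribution of the projection of that set on $\Omega_K$.

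The *conflict* is the probability that no configuration is consistent. Dempster's normalization constant is one minus the conflict. Both the conflict and the unnormalized marginals are linear in each component.

A *pairwise model* on a graph $\mathcal G$ has a component on each edge, and possibly on each vertex. For these models we take all frames to have $q$ elements, and write
$$M=2^{q^2}$$
for the length of an edge table.

### 2.2 Junction Trees and the Fusion Step

A Markov tree has nodes labeled by sets of variables, such that the nodes containing any one variable are connected. We place each component in a leaf of its own, as in the augmented trees of Almond and Kong. The *separator* of a link is the intersection of its ends. The *maximal separators* of a node are the distinct inclusion-maximal separators of its links.

The message along a link is the combination of the other incoming messages and any local component, marginalized to the separator. Passing all messages yields the marginals of the model (Shenoy and Shafer[1990]). At a node with three links, each message is computed by a *fusion step*
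$$(m_I,m_J)\longmapsto(m_I\oplus m_J)^{\downarrow K}. \tag{2.1}$$
Variables of $K$ outside $I\cup J$ are left unconstrained.

In the running example $I=\{x,y\}$, $J=\{y,z\}$ and $K=\{x,z\}$. Step (2.1) then finds the distribution of the product of two independent random $q\times q$ Boolean matrices. Each of the three tables has length $M$. Applying the definition takes $M^2$ multiplications. The fast Möbius transform (Thoma[1989], Kennes[1992]) passes between masses and their subset or superset sums in $O(L2^L)$ operations on a frame of size $L$. It therefore combines two tables on a *common* frame quickly. Here, however, the common frame is the whole clique, whose table has length $2^{q^3}=M^q$.

### 2.3 Remarks

We know of no earlier method for the running example with exponent below 2. Jensen and Jensen[1994], Shenoy[1997] and Pasteris[2013] improve the arrangement of the tree or the treatment of nodes with many links. Orponen[1990] proves that Dempster's rule is #P-complete. For the related problem of projected model counting, Fichte *et al.*[2018] show that a doubly exponential dependence on treewidth is sufficient and, under the exponential time hypothesis, necessary. Those bounds do not distinguish $M$ from $M^2$.

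The closest mathematical predecessor is Balogh and Petříčková[2014], who count maximal triangle-free graphs. They use containers and the triangle removal lemma to reach an auxiliary triangle-free graph. They then apply the bound of Hujter and Tuza[1993] on its maximal independent sets. We borrow that outline. What we add is an exact weighted summation, in which every triangle-free graph is counted once and the handling of three arbitrary tables stays within the same bound.

## 3. Fusion at a Node with Three Links

**Theorem 1.** *For every $\varepsilon>0$ there is a $q_0$ with the following property. Suppose every variable has at least $q_0$ outcomes, and let $L$ be the largest of the sizes of $I$, $J$ and $K$. Then the fusion step (2.1) can be performed with $O(2^{(1+\varepsilon)L})$ additions, subtractions and multiplications. The implied constant depends only on $\varepsilon$, and the sequence of operations can be generated within the same time bound.*

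Sections 3.1 to 3.3 give the construction. The two lemmas it uses are proved in Appendix I.

### 3.1 A Sum over Triangle-Free Graphs

A variable belonging only to $I$, or only to $J$, can be marginalized out first. A variable belonging only to $K$ can be added at the end. These changes do not increase $L$. We may therefore write
$$I=S\cup X\cup Y,\qquad J=S\cup Y\cup Z,\qquad K=S\cup X\cup Z,$$
with $S,X,Y,Z$ disjoint. If $X$, $Y$ and $Z$ are all empty, the fast Möbius transform proves the theorem. Otherwise one of $\Omega_X,\Omega_Y,\Omega_Z$ has at least $q_0$ elements.

For each point of $\Omega_S$, form a complete tripartite graph on copies of $\Omega_X,\Omega_Y,\Omega_Z$. Call it a *slice*, and let $H$ be the disjoint union of the slices. The edges of $H$ fall into three classes, which we identify with $\Omega_I,\Omega_J,\Omega_K$. A subgraph is then a triple $(A,B,C)$ of subsets of these frames. Define
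$$\Phi(f_1,f_2,f_3)=\sum_{(A,B,C)\text{ triangle-free}}f_1(A)f_2(B)f_3(C). \tag{3.1}$$

The triple is triangle-free exactly when $C$ misses the projection on $\Omega_K$ of the configurations consistent with $A$ and $B$. Hence, if $f_1=m_I$, $f_2=m_J$ and $m$ is the desired output,
$$\frac{\partial\Phi}{\partial f_3(C)}=\sum_{R\subseteq\Omega_K\setminus C}m(R). \tag{3.2}$$
One Möbius inversion recovers $m$ from these numbers. Baur and Strassen[1983] show that a program evaluating a polynomial in $t$ ring operations can be converted, by a reverse pass, into one evaluating all its first partial derivatives in $O(t)$ operations. It is therefore enough to evaluate $\Phi$.

### 3.2 Partitioning the Triangle-Free Graphs

The first step splits (3.1) into comparatively few pieces. Subgraphs are identified with their edge sets.

**Lemma 1.** *For every $\eta\in(0,1)$ there is a $q_0$ such that the following holds whenever one of $\Omega_X,\Omega_Y,\Omega_Z$ has at least $q_0$ elements. There is a list of at most $(3e/\eta)^{\eta L}$ pairs $(P,U)$ of disjoint subgraphs of $H$ such that*

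*(I) $P$ is triangle-free and $U$ is triangle-free;*

*(II) every triangle-free $F\subseteq H$ satisfies $P\subseteq F\subseteq P\cup U$ for exactly one pair.*

*The list can be found in time $(3e/\eta)^{2\eta L}L^{O(1)}$.*

The proof inspects the edges of an unknown triangle-free graph in an order which produces few positive answers. This is the container idea of Kleitman and Winston[1982], Balogh, Morris and Samotij[2015] and Saxton and Thomason[2015]. We give a direct argument because we need the partition in (II).

Fix a pair $(P,U)$. Delete from $U$ every edge which forms a triangle with two edges of $P$. Define the *exclusion graph* $\Gamma$ as follows. Its vertices are the remaining edges of $U$, and two of them are adjacent if they form a triangle with an edge of $P$. It has three properties.

(a) For $W\subseteq U$, the graph $P\cup W$ is triangle-free exactly when $W$ is an independent set of $\Gamma$. Indeed, by (I) every triangle of $P\cup W$ has one or two edges in $P$.

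(b) The three edge classes of $H$ divide $\Gamma$ into independent sets $V_1,V_2,V_3$, and $\Gamma$ is triangle-free. A triangle of $\Gamma$ would consist of one edge from each class, any two sharing an endpoint. Those edges would form a triangle in $U$.

(c) Each $|V_i|\le L$, and $\Gamma$ has at most $2L$ vertices. A uniformly chosen triangle of $H$ has at most two edges in $U$, so
$$\frac{|V_1|}{|\Omega_I|}+\frac{|V_2|}{|\Omega_J|}+\frac{|V_3|}{|\Omega_K|}\le2 .$$

### 3.3 Summing over One Piece

The second step sums over the independent sets of $\Gamma$ at roughly the square root of the cost of listing all its vertex subsets.

**Lemma 2.** *Let $\Gamma$ be a triangle-free graph on $n$ vertices, partitioned into independent sets $V_1,V_2,V_3$. Let $g_i$ be a table indexed by the subsets of $V_i$. Then*
$$\sum_{W\text{ independent}}g_1(W\cap V_1)\,g_2(W\cap V_2)\,g_3(W\cap V_3) \tag{3.3}$$
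*can be evaluated in $O((n+1)^2\,2^h)$ operations, where $h=\max(n/2,|V_1|,|V_2|,|V_3|)$.*

The procedure uses three ways of removing a vertex $v\in V_i$:

- To set $v$ *out*, restrict $g_i$ to sets omitting $v$.
- To set $v$ *in*, replace $g_i(W)$ by $g_i(W\cup\{v\})$ and set all neighbors of $v$ out.
- To *sum over* an isolated $v$, replace $g_i(W)$ by $g_i(W)+g_i(W\cup\{v\})$.

Apply the first of the following cases which fits, and add the values of any recursive calls.

**B.0** Some class, say $V_1$, has at least $n/2$ vertices. Compute $\hat g_1(T)=\sum_{W\subseteq T}g_1(W)$ for all $T\subseteq V_1$. Return the sum of $\hat g_1(V_1\setminus N(W))\,g_2(W\cap V_2)\,g_3(W\cap V_3)$ over the independent sets $W\subseteq V_2\cup V_3$. Here $N(W)$ is the set of neighbors of $W$.

**B.1** There is an isolated vertex. Sum over it and make one call.

**B.2** A vertex $u$ has exactly one neighbor $v$. Make one call with $v$ in. Make another with $v$ out and $u$ summed over.

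**B.3** A vertex $v$ has at least three neighbors. Make one call with $v$ in and one with $v$ out.

**B.4** Every vertex has two neighbors. There is no triangle, so some cycle has four distinct consecutive vertices $v_1,v_2,v_3,v_4$. Make three calls: with $v_1$ in; with $v_1$ out and $v_3$ in; and with $v_1,v_3$ out and $v_2$ summed over.

*Proof of Theorem 1.* We may assume $\varepsilon\le1$. Choose $\eta$ with $\eta\log_2(3e/\eta)\le\varepsilon/3$, and apply Lemma 1. By (II) and (a), $\Phi$ is a sum of at most $2^{\varepsilon L/3}$ expressions (3.3). In each, $g_i(W)=f_i(P_i\cup W)$, where $P_i$ is the part of $P$ in the $i$th class. By (b) and (c), Lemma 2 applies with $h\le L$. The total is $O(L^2\,2^{(1+\varepsilon/3)L})$ operations. Generating them requires the list of Lemma 1 and bookkeeping polynomial in $L$ per operation. Section 3.1 completes the proof. $\square$

In the running example the cost falls from $M^2$ to $M^{1+o(1)}$.

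### 3.4 Propagation in the Junction Tree

**Theorem 2.** *Let $\varepsilon$ and $q_0$ be as in Theorem 1, and suppose every variable has at least $q_0$ outcomes. Consider a Markov tree with $\ell\ge1$ links in which every node has at most three maximal separators. Let $L$ be the largest size of a separator or component. Then all messages, and the marginals on all $I\in\triangle$, can be computed in $O(\ell\,2^{(1+\varepsilon)L})$ operations.*

*Proof.* At each node with more than three links, attach one path for each maximal separator, with all its nodes labeled by that separator. Move each original link to its own node on a path whose label contains the link's separator. The result is a Markov tree of maximum degree three with $O(\ell)$ links. The original links keep their separators and messages, and no new separator has size above $L$. Every message is now a step (2.1), possibly with vacuous inputs. The marginal on $I$ is the combination of $m_I$ with the message entering its leaf, which is one more such step. $\square$

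In the junction tree of Almond and Kong, every intersection node has a neighbor containing it, and so has one maximal separator. By their Property (III), the neighbors of a clique are its maximal intersections with other cliques. The hypothesis therefore concerns only the cliques. Among the maximal intersections of a clique and the components inside it, at most three sets may be maximal.

**Corollary 3.** *If $\mathcal G$ has no $K_4$ minor, the conflict and all component marginals of a pairwise model on $\mathcal G$ can be computed in $|\mathcal V|\,M^{1+o(1)}$ operations as $q\to\infty$, uniformly in $\mathcal G$.*

*Proof.* Such a graph has treewidth at most two, so some elimination order produces cliques of at most three variables. Build its junction tree and attach the $O(|\mathcal V|)$ components. Every separator has at most two variables. An antichain of subsets of a three-element set has at most three members. Apply Theorem 2 with $L\le q^2$. $\square$

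## 4. Limits of the Improvement

### 4.1 The Exponent One

With full tables, the exponent in Corollary 3 cannot be lowered, since the input must be read. Short inputs do not help either, subject to the strong exponential time hypothesis (SETH). The graphs $K_{2,r}$ below have no $K_4$ minor.

**Proposition 4.** *Under SETH, there is no $\varepsilon>0$ for which the conflict of pairwise models on $K_{2,r}$ can be computed in time $M^{1-\varepsilon}(rq)^{O(1)}$. This holds even if each component is given as a list of at most two focal sets.*

### 4.2 Four Links and $K_4$ Minors

A *fusion scheme* is a rooted binary tree whose leaves hold the component tables. Each inner node holds a vector which is an arbitrary bilinear function of the vectors of its children. The conflict must be a linear function of the vector at the root. The *width* of the scheme is the length of its longest vector.

Peeling and the inward pass of propagation, performed by successive combinations of two tables, are fusion schemes. The definition allows masses, commonalities or any other linear encoding. It also allows any method for the individual steps, including that of Theorem 1.

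**Theorem 5.**

*(a) Take four variables with $q\ge6$ outcomes each, and one component on each of the four triples. Put $p=\lfloor q/2\rfloor$. Every fusion scheme has width at least*
$$2^{12p(p-1)(p-2)}=2^{(3/2-o(1))q^3}.$$

*(b) If $\mathcal G$ has a $K_4$ minor, every fusion scheme for pairwise models on $\mathcal G$ has width at least*
$$2^{2q(q-1)}=M^{2-o(1)}.$$

The model in (a) has one clique with four separators, each of size $q^3$. Hence no fusion scheme extends Theorem 2 from three maximal separators to four. By (b) and Corollary 3, the best exponent of a fusion scheme on a fixed graph with an edge is either 1 or at least 2. It is 1 exactly when the graph has no $K_4$ minor.

The proof bounds the width by the rank of a matrix, as Austrin, Kaski and Kubjas[2022] do for tensor networks.

### 4.3 Arbitrary Algorithms

Theorem 5 does not cover algorithms which, for instance, add up results obtained along different trees. For these we have a weaker, conditional bound.

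A *tetrahedron* in a 3-uniform hypergraph is a set of four vertices all of whose triples are edges. The 3-uniform hyperclique hypothesis (Lincoln, Vassilevska Williams and Williams[2018]), taken for randomized algorithms, implies that tetrahedra in $n$-vertex hypergraphs cannot be detected in time $O(n^{4-\varepsilon})$ for any $\varepsilon>0$.

**Theorem 6.** *Fix a graph $\mathcal G$ with a $K_4$ minor and a number $c<\log_8 12=1.194\ldots$. Suppose the conflict of pairwise models on $\mathcal G$ can be computed exactly in time $O(M^c)$, when each table consists of fractions with a common denominator of $O(q^2)$ bits. Then tetrahedra can be detected in randomized time $O(n^{4-\varepsilon})$ for some $\varepsilon>0$.*

## 5. Extensions and Applications

The proof of Theorem 1 never uses the signs of the masses. It therefore multiplies two elements of the algebra of the monoid of binary relations on $q$ points in $M^{1+o(1)}$ operations, where $M$ is the dimension of that algebra.

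A branch decomposition of $\triangle$ gives a Markov tree of maximum degree three. If the decomposition has width $k$, components have at most $k$ variables, and all frames have $q$ elements, then Theorem 2 gives cost $|\triangle|\,2^{(1+o(1))q^k}$ as $q\to\infty$. The nodes themselves may contain as many as $3k/2$ variables.

Two questions remain open here. First, the known bounds in the removal lemma make $q_0$ of tower type, and we have not shown that Theorem 1 holds for small frames. Second, we have not determined the exact exponent for $K_4$ or for a node with four links.

## Appendix I. Proofs of Technical Results

**Proof of Lemma 1.** We describe a deterministic procedure which asks whether edges belong to an unknown triangle-free $F\subseteq H$. Let $P$ be the set of edges answered "yes", and $U$ the set not yet asked about. We shall arrange that, at the end, $U$ is triangle-free and $|P|\le\eta L$. All choices follow a fixed order.

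Let $n\ge n_2\ge n_3$ be the sizes of the three parts of a slice, and let $s=|\Omega_S|$. Thus $L=snn_2$. If $n_3\le\eta n$, ask about the whole smallest edge class. It has $sn_2n_3\le\eta L$ edges, and the other two classes contain no triangle.

Otherwise $sn^2\le L/\eta$. Put $\gamma=\eta^2/2$. The triangle removal lemma (Ruzsa and Szemerédi[1978]) gives a $\delta>0$, depending only on $\gamma$, with this property: a graph with at most $3n$ vertices and at most $\delta n^3$ triangles can be made triangle-free by deleting at most $\gamma n^2$ edges.

Put $k=\lceil\sqrt n\rceil$ and treat the slices in turn. While $U$ has more than $\delta n^3$ triangles in the slice, perform the following round.

**A.1** Choose $x\in\Omega_X$ lying in more than $\delta n^2$ of these triangles. Let $E$ be the set of edges $yz$ completing them. At least $\delta n/2$ vertices $y$ have degree at least $\delta n/2$ in $E$. Ask about $xy$ for these vertices until $k$ answers are "yes". If that never happens, end the round.

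**A.2** The $k$ vertices found meet at least $k\delta n/2$ edges of $E$. Hence at least $\delta n/4$ vertices $z$ are joined in $E$ to at least $\delta k/4$ of them. Ask about $xz$ for these vertices until $k$ answers are "yes". If that never happens, end the round.

**A.3** Ask about all edges of $E$ between the two sets of $k$ vertices found. There are at least $\delta k^2/4\ge\delta n/4$ of them. Every answer is "no", because $F$ is triangle-free.

However it ends, a round asks about at least $\delta n/4$ new edges and receives at most $2k$ positive answers. A slice has at most $3n^2$ edges, so it takes at most $12n/\delta$ rounds.

After the last round, find by exhaustive search at most $\gamma n^2$ edges of $U$ meeting all its triangles in the slice, and ask about them. The slice has now produced at most $24nk/\delta+\gamma n^2$ positive answers. This is at most $2\gamma n^2$ once $n\ge q_0(\eta)$. Hence $|P|\le2\gamma sn^2\le\eta L$.

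List the distinct final pairs $(P,U)$. Property (I) holds by construction. If $F'$ is triangle-free and $P\subseteq F'\subseteq P\cup U$, then $F'$ gives the same answers and so the same final pair. This proves (II).

Taking $F'=P$ shows that $P$ determines $U$. The number of pairs is therefore at most
$$\sum_{j\le\eta L}\binom{3L}{j}\le(3e/\eta)^{\eta L}.$$
To find them, run the procedure on every triangle-free set of at most $\eta L$ edges, keeping the runs in which $P$ equals that set. The same binomial sum bounds each exhaustive search. $\square$

**Proof of Lemma 2.** In B.0, the independent sets extending $W$ are obtained by adding any subset of $V_1\setminus N(W)$. In the other cases the calls partition the independent sets. The returned value is therefore (3.3).

The calls of B.1, B.2, B.3 and B.4 remove at least $(1)$, $(2,2)$, $(4,1)$ and $(3,4,3)$ vertices respectively. For each of these lists, the sum of $2^{-r/2}$ over its entries $r$ is at most one. Give a call on $n'$ vertices the weight $2^{n'/2}$. The total weight at each depth is then at most $2^{n/2}$, and there are at most $n+1$ depths.

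A call handled by B.0 costs $O((n+1)2^{|V_1|})$ operations, because $|V_2|+|V_3|\le|V_1|$. This settles the case in which the first call is of that kind.

In any other call, on $n'$ vertices, all three tables have length at most $2^{n'/2}$. Charge to this call the preparation of its children, of which there are at most three, and the whole cost of any child handled by B.0. Classes never grow, so the charge is $O((n+1)2^{n'/2})$. Summing over calls gives $O((n+1)^2\,2^{n/2})$. $\square$

**Proof of Proposition 4.** Cygan *et al.*[2016] prove that, under SETH, for every $\varepsilon>0$ there is a $d$ with the following property. Given a family of sets of size at most $d$ in an $N$-element universe, the parity of the number of covering subfamilies cannot be found in time $O(2^{(1-\varepsilon)N})$.

Take $q=\max(\lceil\sqrt N\rceil,2^d+1)$ and embed the universe in $[q]^2$. Add a singleton set for each unused point, which leaves the number of covers unchanged. Let the family now have $r$ sets; $r$ is polynomial in $N$.

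Two variables $a_1,a_2$ range over $[q]$. For each set $T$ introduce a variable whose states are "idle" and the functions $\phi:T\to\{1,2\}$. Pad its frame with forbidden states. The idle state is compatible with everything. The state $\phi$ is compatible with $a_h$ when $a_h\ne t_h$ for all $t\in T$ with $\phi(t)=h$. Thus a compatible non-idle state exists exactly when $(a_1,a_2)\notin T$.

A component on this variable forbids the idle state with probability $1/2$. The conflict is then $2^{-r}$ times the number of covers. Since $q^2=N+O(\sqrt N)$ for fixed $d$, the proposition follows. $\square$

For Theorem 5 we need one more lemma. Call a set $\mathcal W$ of configurations *closed* if it contains every configuration whose projection on each $I\in\triangle$ is also the projection of some member of $\mathcal W$. A projection $w_I$ is *private* to $w\in\mathcal W$ if no other member shares it.

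**Lemma 3.** *Let $\triangle'$ be the set of components below a node of a fusion scheme. Suppose $\mathcal W$ is closed, and every member has a private projection on a set in $\triangle'$ and another on a set in $\triangle\setminus\triangle'$. Then the vector at that node has length at least $2^{|\mathcal W|}$.*

*Proof.* Choose two such private projections for each member, calling the one in $\triangle'$ the first. For $\alpha,\beta\subseteq\mathcal W$, give each component a single focal set, as follows. Start with the projection of $\mathcal W$. Delete the first private projections of the members outside $\alpha$, and the second private projections of the members outside $\beta$.

The set of consistent configurations is $\alpha\cap\beta$. The matrix of conflicts, indexed by $\alpha$ and $\beta$, is therefore a Kronecker power of $\left(\begin{smallmatrix}1&1\\1&0\end{smallmatrix}\right)$ and has rank $2^{|\mathcal W|}$. The vector at the node depends only on $\alpha$. The conflict is a linear function of this vector, with coefficients depending only on $\beta$. Its length is thus at least the rank. $\square$

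**Proof of Theorem 5(a).** Some node has exactly two components below it. By symmetry, let these be the ones omitting variable 1 and omitting variable 2.

Use $2p$ states of each variable, written $x_i=(c_i,t_i)$ with $c_i\in\{0,1\}$ and $t_i\in[p]$. Let $\mathcal W$ consist of the configurations of the following three types, in each of which no other two $t_i$ are equal.

| Type | Equality | Conditions on the $c_i$ | Private projections omit |
|---|---|---|---|
| A | $t_1=t_4$ | $c_2=0,\ c_1=c_4$ | 1; 4 |
| B | $t_2=t_3$ | $c_2=1,\ c_3=c_4$ | 2; 3 |
| C | $t_2=t_4$ | $c_2=1,\ c_3\ne c_4$ | 2; 4 |

Each type has $4p(p-1)(p-2)$ members.

The last column lists exactly the projections with three distinct $t_i$. Such a projection determines the type. If it omits variable 1 the type is A, and if it omits variable 3 the type is B. If it omits variable 2, compare $c_3$ with $c_4$. If it omits variable 4, read $c_2$. The type then determines the missing state, so these projections are private.

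To check closure, let all four projections of $x$ occur in $\mathcal W$. If its $t_i$ were distinct, the projection omitting 1 would force $c_2=0$, and the one omitting 3 would force $c_2=1$. So some two are equal.

Any equality appears in a projection, and must therefore be one of the three listed. All conditions in its row involve only the variables $\{1,2,4\}$ or only $\{2,3,4\}$, so $x$ satisfies them. The conditions of different rows are incompatible. Hence $x$ has exactly one equality and belongs to $\mathcal W$. Lemma 3 gives the bound. $\square$

**Proof of Theorem 5(b).** Since $K_4$ has maximum degree three, $\mathcal G$ contains a subdivision of $K_4$. Keep one free component on each of its six paths. Fix the other components on these paths to be the equality relation, and make all remaining components vacuous. The conflict is now that of a model on $K_4$, and the scheme restricts to a scheme for that model.

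A lowest node with at least two free components below it has exactly two. Name the variables $x,y,z,u$ so that these are $\{xy,uy\}$ if they are adjacent, and $\{xy,uz\}$ otherwise. On the frames $\{0,\ldots,q-1\}$ let
$$\mathcal W=\{(x,y,z,u): y=z,\text{ and exactly one of }x,u\text{ is }0\}.$$
This set has $2q(q-1)$ members. It is closed, being defined by conditions on $yz$ and $xu$. A member with $x\ne0$ has private projections on $xy$ and $xz$. A member with $u\ne0$ has them on $uy$ and $uz$. Apply Lemma 3. $\square$

**Proof of Theorem 6.** By the substitution in the preceding proof we may take $\mathcal G=K_4$, with variables $x,y,z,u$. We may also assume $c\ge1$. Let $N=3p^2$ be the least number of this form with $2^N\ge n$, so that $2^N=n^{1+o(1)}$.

*The frames.* The *ordinary* states of $x$ and $u$ are the $i\in[3p]$. Those of $y$ and $z$ are the pairs $(b,j)\in[3]\times[p]$. Ordinary states of $x$ and $u$ are compatible when equal. Ordinary states of $y$ and $z$ are compatible when their $j$ are equal.

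The other four edges are $E_1=xy$, $E_2=xz$, $E_3=uz$ and $E_4=uy$. At each of the $N$ *positions* $(i,j)$, the edge $E_r$ has three *cells* $E_r^b=(i,(b,j))$. Each cell may be present in or absent from a focal set. Group the twelve cells of a position into four stars.

| Star | Center | First leaf | Second leaf |
|---|---|---|---|
| 1 | $E_1^1$ | $E_4^1$ | $E_2^3$ |
| 2 | $E_2^1$ | $E_3^1$ | $E_1^3$ |
| 3 | $E_3^2$ | $E_2^2$ | $E_4^3$ |
| 4 | $E_4^2$ | $E_1^2$ | $E_3^3$ |

Thus $E_r$ holds the center of star $r$ and one leaf of each of the stars $r\pm1$, modulo 4.

Each of the eight center–leaf pairs involves three variables. Give the fourth variable a *special* state for that pair. In every focal set, this state is compatible with exactly those ordinary states which occur in the pair at some position. Each variable gets two special states, so $q=3p+2$ and $M=8^{N+o(N)}$.

No consistent configuration has two special states. One with a single special state exists exactly when a center and one of its leaves are both present at some position. One with only ordinary states requires $E_1^b,E_4^b,E_2^{b'},E_3^{b'}$ to be present at a position. These four cells include a center–leaf pair unless $b=b'=3$. Hence there is no consistent configuration exactly when, at every position,

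(i) no center is present together with one of its leaves, and

(ii) the four second leaves are not all present.

*The tables.* Take four copies of the vertex set of the hypergraph, each labeled by strings in $\{0,1\}^N$ with one bit per position. Let $\mathcal H_r$ be the set of triples $(v_{r-1},v_r,v_{r+1})$ forming an edge. From $\mathcal H_1$ discard every triple in which $v_1$ and $v_4$ are both 0 at some position.

Write 1 for present and 0 for absent, and define
$$w_0(0)=0,\qquad w_0(1)=1,\qquad w_1(0)=1,\qquad w_1(1)=-1.$$
Then, for bits $a$ and $d$,
$$\sum_{l\in\{0,1\}:\ dl=0}w_a(l)=\mathbf 1[a=d]. \tag{A}$$

A triple of $\mathcal H_r$ gives each set of cells of $E_r$ a weight, which is a product over all the cells of $E_r$. A center contributes 1 if its presence bit equals the bit of $v_r$ at that position, and 0 otherwise. A leaf of star $s$ with presence bit $l$ contributes $w_a(l)$, where $a$ is the bit of $v_s$ at that position.

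Let the signed table $f_r$ be the sum of these weights over $\mathcal H_r$. It is obtained from the indicator of $\mathcal H_r$ by $2N$ transforms of one coordinate each, in $O(N8^N)$ operations.

Extend the conflict multilinearly to signed tables, and expand it over the choices of one triple from each $\mathcal H_r$. Each term factors over the positions. If only (i) is imposed, then by (A) the factor at a position is 1 when the four triples agree there, and 0 otherwise.

Imposing (ii) removes the terms in which all second leaves are present. In those terms every center is absent and every first leaf is unrestricted. Their sum therefore has a factor from the center $E_1^1$ which requires the bit of $v_1$ to be 0. It also has a factor $w_a(0)+w_a(1)$ from the leaf $E_1^2$, which requires the bit of $v_4$ to be 0. Both bits belong to the chosen triple of $\mathcal H_1$, so the sum vanishes.

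The conflict of the signed tables is thus the number of tetrahedra $(v_1,v_2,v_3,v_4)$ in which $v_1$ and $v_4$ have no common zero. Split each $f_r$ into its positive and negative parts and normalize the nonzero parts. The number is then found by at most 16 calls to the assumed algorithm, with denominators of $O(N)$ bits.

*The running time.* Before discarding triples, add a uniformly random string modulo 2 to all labels of the first copy, and an independent one to all labels of the fourth. A given tetrahedron then survives with probability $(3/4)^N$. So $O((4/3)^N)$ trials detect a tetrahedron, if there is one, with probability at least $2/3$. The total time is
$$(4/3)^N\,8^{cN+o(N)}=n^{\log_2(4/3)+3c+o(1)}.$$
Since $8^c<12$, the constant $\log_2(4/3)+3c$ is below 4. $\square$
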